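\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{ContRegret}}

\title{The Exact Minimax Regret of Continuous Prediction\\ with Any Number of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of prediction with experts' advice over a long, fixed horizon is known only for up to five experts. In the continuous-time version studied by Harvey, Liaw and Sanches Portella, the gains are Brownian motions whose correlations are steered by an adversary.

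We solve this continuous game exactly for every number $n$ of experts. The minimax regret at horizon $T$ is $n\,I(1/n)\sqrt T$, where $I$ is the Gaussian isoperimetric function. We give an explicit optimal player, and an explicit optimal adversary that drives all the gains with one planar Brownian motion. The solution holds from every starting position, so it also gives the Pareto frontier of regret guarantees. We then characterize the combinatorial action sets for which the analogous formula is exact. They include all matroids and all planar networks. Finally, we derive a discrete-time algorithm whose regret is within a factor $1.061$ of minimax, for every $n$, as $T\to\infty$.
\end{abstract}

\section{Introduction}

In the \emph{experts' problem}, a player and an adversary interact for $T$ rounds. In round $t$ the player commits to a distribution $p_t$ on $n$ experts, the adversary reveals gains $g_t\in[-1,1]^n$, and the player collects $\ip{p_t}{g_t}$. The \emph{regret} is the amount by which the best expert outperforms the player. The most basic question about this game is to find its value, the minimax regret, along with strategies that attain it.

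The Multiplicative Weights Update (MWU) method guarantees regret $\sqrt{2T\ln n}$. This is sharp in the limit of many experts \cite{CB97}, but it is about $30\%$ too large for five. The coefficient of $\sqrt T$ in the minimax regret was found for two experts by Cover \cite{Cover}, five decades later for three \cite{ABG} and four \cite{BEZ}, and very recently for five \cite{CD5}. In each of these cases there is an optimal adversary that looks only at the ranking of the experts. Calder and Drenska \cite{CD6} showed that no such adversary is optimal from all positions once $n\ge6$.

Harvey, Liaw and Sanches Portella \cite{HLP}, simplifying a model of Freund \cite{Freund}, studied the problem in continuous time. There each cumulative gain is a Brownian motion, and the adversary adaptively chooses the correlations. They showed that MWU retains the guarantee $\sqrt{2T\ln n}$, and that independent experts match it as $n\to\infty$. This leaves open the value of the continuous game, its optimal algorithm and its hardest adversary.

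\subsection{Our Contributions}

We determine all three, for every $n$. Let $\varphi$ and $N$ be the standard normal density and distribution function, and let $I=\varphi\circ N^{-1}$ be the \emph{Gaussian isoperimetric function}.

\begin{itemize}
\item \textbf{Exact minimax regret.} If the experts start with gains $x\in\R^n$, then the minimax continuous regret at horizon $T$ is
\[
\max_{p\in\Delta_n}\Big\{\ip px+\sqrt T\sum_{i=1}^n I(p_i)\Big\}
\]
(Theorem~\ref{thm:main}). At $x=0$ this equals $\kappa_n\sqrt T$ with $\kappa_n=n\,I(1/n)$. An optimal player uses the maximizer for the current gains and the remaining time.

\item \textbf{Optimal adversaries and the Pareto frontier.} An adversary is optimal exactly when its $n$ noise directions, given lengths $I(p_1),\dots,I(p_n)$, form a closed polygon (Corollary~\ref{cor:adv}). Independent experts never do this, while two dimensions of noise always suffice. We also find all achievable vectors of per-expert regret bounds (Corollary~\ref{cor:pareto}).

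\item \textbf{Combinatorial experts.} With $\Delta_n$ replaced by any $0/1$ polytope, the formula remains an upper bound. We give a necessary and sufficient geometric condition for it to be exact (Theorem~\ref{thm:general}). The condition holds for all matroids and all planar networks (Theorem~\ref{thm:classes}), and fails for some non-planar networks.

\item \textbf{Discretization.} In the classical game we obtain regret at most $\kappa_n\sqrt{T+\ln T+2}$, and show that no algorithm has a coefficient of $\sqrt T$ below $\frac{2\sqrt2}{3}\kappa_n>0.942\,\kappa_n$ (Theorem~\ref{thm:disc}).
\end{itemize}

Our exact results concern continuous time. We do not determine the discrete value exactly, and Table~\ref{tab} shows that it is slightly smaller for $n=3,4,5$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccccc}
$n$ & 2&3&4&5&6&10&100\\ \hline
Independent experts &0.564&0.846&1.029&1.163&1.267&1.539&2.508\\
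Discrete minimax, $T\to\infty$ &0.798&1.064&1.253&1.384&open&open&open\\
Continuous minimax $\kappa_n$ &0.798&1.091&1.271&1.400&1.499&1.755&2.665\\
MWU bound $\sqrt{2\ln n}$ &1.177&1.482&1.665&1.794&1.893&2.146&3.035
\end{tabular}
\caption{Regret divided by $\sqrt T$.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Optimal regret for a given number of experts.}
For $n\ge6$, the sharpest fixed-horizon bounds we know of are those of MWU and of Kobzar, Kohn and Wang \cite{KKW}. For six experts they place the discrete coefficient in $[1.38,1.79]$, which Theorem~\ref{thm:disc} narrows to $[1.41,1.50]$. For large $n$ their lower bound remains better than ours. Solutions for all $n$ are known for some other games, such as the one with a budget on the best expert's loss \cite{AWY}. Koolen \cite{Koolen} found the Pareto frontier for two experts. Regret bounds for combinatorial action sets, with lower bounds matching in order, appear in \cite{KWK,ABL}.

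\paragraph{Connection to stochastic control.}
The discrete value has a scaling limit solving $\partial_tu+\frac12\max_{g\in\{\pm1\}^n}g^{\top}(\nabla^2u)g=0$ \cite{DK}. In the continuous game, $gg^\top$ is replaced by an arbitrary correlation matrix, as in the semidefinite relaxation of Goemans and Williamson \cite{GW}. Harvey et al.\ \cite{HLP} proposed control methods as a direction for future work and anticipated a non-smooth value function. The relaxed equation turns out to have an explicit solution that is smooth for $t<T$.

\paragraph{Bounds from marginal distributions.}
Lai and Robbins \cite{LR} found the largest expected maximum of $n$ random variables with a given marginal law. For standard normals it is $\kappa_n$. Their bound was extended to combinatorial sets in \cite{MN,NST}. Our potential is the concave program of \cite{NST} with Gaussian marginals, and related potentials were used for bandits in \cite{LKT}. These bounds allow any coupling of the final gains, whereas our adversary must generate the gains as a martingale. The central new point is that this restriction costs nothing. The function $I$ also gives the maximal variation of a $[0,1]$-valued martingale \cite{MZ}, an idea behind Lemma~\ref{lem:mart}. The polygon condition for Gaussians to have a constant sum is familiar from joint mixability \cite{WW}.

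\subsection{Basic Notation}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $\Delta_n$ is the probability simplex, $[\alpha]_+=\max\{\alpha,0\}$, and $Z$ is a standard normal variable. Set $I(0)=I(1)=0$, and let $S(p)=\sum_iI(p_i)$ for $p\in[0,1]^n$. On $(0,1)$ we have
\[
I(1-q)=I(q),\qquad I'(q)=-N^{-1}(q),\qquad I''(q)=-1/I(q),
\]
so $I$ is strictly concave. For $\sigma\ge0$ and $z\in\R$, let
\begin{equation}\label{eq:f}
f_\sigma(z)=\E[z+\sigma Z]_+=\max_{q\in[0,1]}\{qz+\sigma I(q)\}.
\end{equation}
For $\sigma>0$ both sides equal $zN(z/\sigma)+\sigma\varphi(z/\sigma)$, and the maximizer is $q=N(z/\sigma)=\partial_zf_\sigma(z)$. Moreover, $\partial_\sigma f_\sigma(z)=\varphi(z/\sigma)=\sigma\,\partial_{zz}f_\sigma(z)$. Hence $f_{\sqrt{T-t}}(z)$ solves the backwards heat equation $(\partial_t+\frac12\partial_{zz})u=0$.

\section{The Continuous Prediction Problem}

We use the model of \cite{HLP} with a horizon $T>0$ and initial gains $x\in\R^n$. Let $B$ be a standard Brownian motion in $\R^n$. All processes are progressively measurable for its filtration. An \textbf{adversary} is a family of unit vectors $w^{(1)}(t),\dots,w^{(n)}(t)\in\R^n$. It determines the \textbf{gain processes}
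\[
G_i(t)=x_i+\int_0^t\ip{w^{(i)}(s)}{\mathrm{d}B(s)}.
\]
By L\'evy's theorem, each $G_i$ on its own is a Brownian motion. A \textbf{player} is a process $p(t)\in\Delta_n$. Its gain and its \textbf{continuous regret} are
\[
A(t)=\int_0^t\ip{p(s)}{\mathrm{d}G(s)},\qquad \Reg(T)=\max_iG_i(T)-A(T).
\]
Since $\E A(T)=0$, all players have the same expected regret against a given adversary. So no player, even one who knows the adversary, can guarantee less than the \textbf{value}
\[
V(T,x)=\sup_{\text{adversaries}}\E\max_iG_i(T).
\]
We will exhibit a player that sees only $t$ and $G(t)$ and guarantees regret at most $V(T,x)$ almost surely. Thus $V$ is the minimax regret, both almost surely and in expectation.

In \cite{HLP} the vectors $w^{(i)}$ are required to be continuous in time. This does not change $V$. Indeed, write each $w^{(i)}(t)$ in spherical coordinates and average the angles over $[t-\delta,t]$, taking them to be zero at negative times. The resulting adversary is continuous and converges almost everywhere to the original as $\delta\to0$, so $G(T)$ converges in $L^2$.

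\section{Minimax Optimal Continuous Regret with the Isoperimetric Potential}\label{sec:main}

In this section we solve the game. Both strategies come from the \emph{isoperimetric potential}
\begin{equation}\label{eq:Phi}
\Phi_\sigma(x)=\max_{p\in\Delta_n}\{\ip px+\sigma S(p)\},\qquad \sigma\ge0,\ x\in\R^n,
\end{equation}
which we evaluate at $\sigma(t)=\sqrt{T-t}$.

\subsection{Algorithm}

For $\sigma>0$, let $a=a(\sigma,x)$ be the unique number for which the weights
\begin{equation}\label{eq:p}
p_i=N\Big(\frac{x_i-a}{\sigma}\Big),\qquad i\in[n],
\end{equation}
sum to one, and denote this vector by $p_\sigma(x)$. Our player is
\begin{equation}\label{eq:player}
p(t)=p_{\sigma(t)}(G(t)),\qquad 0\le t<T.
\end{equation}
In words, each expert is weighted by its probability of finishing above a common threshold.

\begin{lemma}\label{lem:deriv}
For all $\sigma\ge0$, $x\in\R^n$ and $b\in\R$,
\begin{equation}\label{eq:dual}
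\Phi_\sigma(x)\le b+\sum_if_\sigma(x_i-b).
\end{equation}
For $\sigma>0$, equality holds at $b=a(\sigma,x)$, and $p=p_\sigma(x)$ attains the maximum in \eqref{eq:Phi}. Furthermore, $\Phi$ is smooth on $(0,\infty)\times\R^n$, and with $d_i=I(p_i)$,
\[
\nabla\Phi_\sigma(x)=p,\qquad \partial_\sigma\Phi_\sigma(x)=S(p),\qquad
\nabla^2\Phi_\sigma(x)=\frac1\sigma\Big(\operatorname{diag}(d)-\frac{dd^\top}{S(p)}\Big).
\]
\end{lemma}
\begin{proof}
For $q\in\Delta_n$ we have $\ip qx+\sigma S(q)=b+\sum_i\big(q_i(x_i-b)+\sigma I(q_i)\big)$. By \eqref{eq:f} this is at most the right side of \eqref{eq:dual}, with equality when $b=a$ and $q=p$.

Note that $\varphi((x_i-a)/\sigma)=d_i$. By the implicit function theorem, $a$ is smooth and $\partial a/\partial x_j=d_j/S(p)$. The derivative in $b$ of the right side of \eqref{eq:dual} vanishes at $b=a$. We may therefore hold $a$ fixed when taking first derivatives of $\Phi$, which gives the first two formulas. Differentiating \eqref{eq:p} in $x_j$ gives the third.
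\end{proof}

These derivatives lead to an exact expression for the regret.

\begin{lemma}\label{lem:identity}
Against any adversary, the player \eqref{eq:player} almost surely has
\begin{equation}\label{eq:identity}
\Reg(T)=\Phi_{\sqrt T}(x)-\int_0^T\frac{\big\|\sum_iI(p_i(t))\,w^{(i)}(t)\big\|^2}{2S(p(t))\sqrt{T-t}}\dd t .
\end{equation}
\end{lemma}
\begin{proof}
We have $\mathrm{d}[G_i,G_j]_t=\ip{w^{(i)}}{w^{(j)}}\dd t$ and $\sigma'(t)=-1/(2\sigma(t))$. For $t<T$, It\^o's formula and Lemma~\ref{lem:deriv} give
\[
\mathrm{d}\,\Phi_{\sigma(t)}(G(t))=\ip{p}{\mathrm{d}G}+\frac1{2\sigma}\Big(-S(p)+\sum_id_i\|w^{(i)}\|^2-\frac{\|\sum_id_iw^{(i)}\|^2}{S(p)}\Big)\dd t .
\]
The first two terms in parentheses cancel, because the $w^{(i)}$ are unit vectors. Now integrate and let $t\uparrow T$. Since $0\le\Phi_\sigma-\Phi_0\le n\sigma$, the potential tends to $\max_iG_i(T)$.
\end{proof}

\subsection{A matching lower bound}

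To make \eqref{eq:identity} tight, the adversary must keep the vectors $I(p_i)w^{(i)}$ summing to zero. That is, it must close a polygon with side lengths $I(p_1),\dots,I(p_n)$. A polygon cannot be closed when one side is longer than all the others together. The symmetry and concavity of $I$ rule this out, even when one expert holds almost all the weight.

\begin{lemma}\label{lem:polygon}
On the relative interior of $\Delta_n$ there are smooth maps $W_1,\dots,W_n$ into the unit circle of $\R^2$ such that $\sum_iI(p_i)W_i(p)=0$.
\end{lemma}
\begin{proof}
Suppose that $\alpha,\beta,\gamma>0$ sum to one. Symmetry, strict concavity and $I(0)=0$ give
\[
I(\gamma)=I(\alpha+\beta)<I(\alpha)+I(\beta).
\]
The same holds after permuting the three numbers. So $I(\alpha),I(\beta),I(\gamma)$ are the sides of a non-degenerate triangle.

We glue such triangles into a fan. Let $u_j=p_1+\dots+p_j$ and $r_j=I(u_j)$. For $2\le j\le n-1$, the triple $(u_{j-1},p_j,1-u_j)$ gives a triangle with sides $r_{j-1},I(p_j),r_j$. Hence the angle
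\[
\theta_j=\arccos\frac{r_{j-1}^2+r_j^2-I(p_j)^2}{2r_{j-1}r_j}\in(0,\pi)
\]
is smooth in $p$. In the complex plane, put $\zeta_0=\zeta_n=0$, $\zeta_1=r_1$, and $\zeta_j=r_je^{\mathrm i(\theta_2+\dots+\theta_j)}$ for $2\le j\le n-1$. Then $|\zeta_j-\zeta_{j-1}|=I(p_j)$ for every $j\in[n]$. For $1<j<n$ this is the law of cosines, and at the two ends it reads $r_1=I(p_1)$ and $r_{n-1}=I(1-p_n)=I(p_n)$. Take $W_j=(\zeta_j-\zeta_{j-1})/I(p_j)$. The required sum telescopes to $\zeta_n-\zeta_0=0$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n\ge2$, $T>0$ and $x\in\R^n$, we have $V(T,x)=\Phi_{\sqrt T}(x)$. In particular,
\[
V(T,0)=n\,I(1/n)\sqrt T .
\]
The player \eqref{eq:player} has regret at most $V(T,x)$ almost surely against every adversary. There is an adversary, continuous on $[0,T)$ and using only $(B_1,B_2)$, against which every player has expected regret $V(T,x)$.
\end{theorem}
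\begin{proof}
By Lemma~\ref{lem:identity}, the player has regret at most $\Phi_{\sqrt T}(x)$ almost surely. Thus $V(T,x)\le\Phi_{\sqrt T}(x)$. For the reverse inequality, consider the stochastic differential equation
\[
\mathrm{d}G_i(t)=\big\langle W_i\big(p_{\sigma(t)}(G(t))\big),\,(\mathrm{d}B_1(t),\mathrm{d}B_2(t))\big\rangle,\qquad G(0)=x.
\]
By \eqref{eq:p}, the map $p_\sigma$ takes values in the relative interior of $\Delta_n$. The coefficients are therefore smooth and bounded on $[0,T)\times\R^n$, so there is a unique strong solution on $[0,T)$. It defines the adversary $w^{(i)}(t)=W_i(p(t))$, padded with zeros. For this adversary the integral in \eqref{eq:identity} vanishes. Taking expectations gives $\E\max_iG_i(T)=\Phi_{\sqrt T}(x)$. Finally, at $x=0$ the maximizer in \eqref{eq:Phi} is the uniform distribution.
\end{proof}

\subsection{Optimal adversaries and the Pareto frontier}

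The proof also identifies all the adversaries that attain the value.

\begin{corollary}\label{cor:adv}
For any adversary, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E\max_iG_i(T)=V(T,x)$;
\item[(ii)] almost surely, $\sum_iI(p_i(t))w^{(i)}(t)=0$ for almost every $t<T$, with $p(t)$ as in \eqref{eq:player};
\item[(iii)] almost surely, exactly one expert finishes above the deterministic level $a=a(\sqrt T,x)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Taking expectations in \eqref{eq:identity} shows that (i) and (ii) are equivalent. Next,
\[
\max_iG_i(T)\le a+\sum_i[G_i(T)-a]_+ ,
\]
and the right side has mean $\Phi_{\sqrt T}(x)$ by Lemma~\ref{lem:deriv}. So (i) holds if and only if this is almost surely an equality. As no $G_i(T)$ has an atom at $a$, that is condition (iii).
\end{proof}

Independent experts violate (ii), so they are suboptimal for every $n$. The displayed inequality uses only the marginal laws of the $G_i(T)$. Hence our adversary does as well as the best of all couplings of $n$ Gaussians with those laws.

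Now take $x=0$, and call $r\in\R^n$ \emph{achievable} if against every adversary the player can ensure $G_i(T)-A(T)\le r_i$ for all $i$ almost surely.

\begin{corollary}\label{cor:pareto}
A vector $r$ is achievable if and only if $\ip qr\ge\sqrt T\,S(q)$ for all $q\in\Delta_n$. The minimal achievable vectors are
\[
r_i=\sqrt T\Big(S(q)+\sum_jq_jN^{-1}(q_j)-N^{-1}(q_i)\Big),\qquad i\in[n],
\]
where $q$ ranges over the relative interior of $\Delta_n$.
\end{corollary}
\begin{proof}
Achieving $r$ means having non-positive regret from the initial gains $-r$. By Theorem~\ref{thm:main}, this is possible exactly when $\Phi_{\sqrt T}(-r)\le0$, which is the stated condition. Since $\Phi_{\sqrt T}$ is continuous and strictly increasing in each coordinate, $r$ is minimal exactly when $\Phi_{\sqrt T}(-r)=0$. By \eqref{eq:p}, the vectors $r$ with $p_{\sqrt T}(-r)=q$ are those of the form $r_i=-a-\sqrt TN^{-1}(q_i)$. The equation $\ip qr=\sqrt TS(q)$ then determines $a$.
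\end{proof}

\section{Minimax Optimal Continuous Regret with Combinatorial Experts}\label{sec:comb}

Let $P$ be the convex hull of a nonempty set of actions in $\{0,1\}^n$, such as the spanning trees or the paths of a graph with $n$ edges. The gains of the $n$ coordinates are generated as before. The player now chooses $p(t)\in P$ and is compared with $h_P(G(T))$, where $h_P(x)=\max_{v\in P}\ip vx$. Define
\[
V_P(T,x)=\sup_{\text{adversaries}}\E\, h_P(G(T)),\qquad
\Phi^P_\sigma(x)=\max_{p\in P}\{\ip px+\sigma S(p)\}.
\]
For $\sigma>0$ the maximizer is unique by strict concavity, and so it is continuous in $(\sigma,x)$. We again call it $p_\sigma(x)$ and use the player \eqref{eq:player}.

For $p\in P$, let $L_p$ be the linear space parallel to the smallest face of $P$ containing $p$. Vectors in $L_p$ vanish on every coordinate with $p_i\in\{0,1\}$. The next definition generalizes the closed polygon of Lemma~\ref{lem:polygon}.

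\begin{definition}
A \emph{closing} at $p\in P$ is a family of vectors $Y_1,\dots,Y_n$ in a real Hilbert space such that $\|Y_i\|=I(p_i)$ for all $i$ and $\sum_i\ell_iY_i=0$ for all $\ell\in L_p^\perp$. The polytope $P$ is \emph{closable} if each of its points has a closing.
\end{definition}

Passing to their span, we may take the $Y_i$ in $\R^n$. A closing is then an $n\times n$ matrix whose rows have lengths $I(p_i)$ and whose columns lie in $L_p$.

\begin{theorem}\label{thm:general}
For every $P$, the player \eqref{eq:player} has regret at most $\Phi^P_{\sqrt T}(x)$ almost surely. Moreover, $V_P(T,x)=\Phi^P_{\sqrt T}(x)$ for all $T$ and $x$ if and only if $P$ is closable.
\end{theorem}

We prove the regret bound and the sufficiency of the condition below. Necessity is deferred to Appendix~\ref{app:converse}.

\subsection{Algorithm}

A coordinate that is constant on $P$ adds the same amount to the regret and to its bound. For upper bounds we may thus assume that there are no such coordinates. Then $P$ meets $(0,1)^n$. Since $I$ has infinite slope at $0$ and $1$, it follows that $p_\sigma(x)\in(0,1)^n$.

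The potential need not be twice differentiable, so we compare it with a separable function.

\begin{lemma}\label{lem:sep}
Let $\sigma>0$, $p=p_\sigma(x)$ and $z_i=\sigma N^{-1}(p_i)$. For all $s\ge0$ and $g\in\R^n$,
\[
\Phi^P_s(x+g)\le\Phi^P_\sigma(x)+\sum_i\big(f_s(z_i+g_i)-f_\sigma(z_i)\big).
\]
\end{lemma}
\begin{proof}
First-order optimality of $p$ says that $\ip v{x-z}\le\ip p{x-z}$ for all $v\in P$. Together with \eqref{eq:f}, this gives
\[
\ip v{x+g}+sS(v)\le\ip p{x-z}+\sum_if_s(z_i+g_i).
\]
Also by \eqref{eq:f}, we have $\ip p{x-z}=\Phi^P_\sigma(x)-\sum_if_\sigma(z_i)$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:general}]
Let $z_i(t)=\sigma(t)N^{-1}(p_i(t))$. Fix $T'<T$ and a partition $0=t_0<\dots<t_m=T'$. Apply Lemma~\ref{lem:sep} on each interval, and then It\^o's formula to $f$. Since $f$ solves the backwards heat equation,
\[
\Phi^P_{\sigma(T')}(G(T'))-\Phi^P_{\sqrt T}(x)\le\sum_{k<m}\sum_i\int_{t_k}^{t_{k+1}}N\Big(\frac{z_i(t_k)+G_i(t)-G_i(t_k)}{\sigma(t)}\Big)\dd G_i(t).
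\]
The integrands are bounded. As the mesh tends to zero they converge pointwise to $p_i(t)$, by continuity of $z$ and $G$. So the right side converges in $L^2$ to $A(T')$. Now let $T'\uparrow T$.
\end{proof}

\subsection{A matching lower bound}

Closings can change abruptly between faces, so we build the adversary in discrete steps. It runs a martingale in $P$ and correlates the gains with its increments. The final position of the martingale is the comparator. For $y\in L_p$, let $Q_p(y)=\sum_{i:\,0<p_i<1}y_i^2/I(p_i)$.

\begin{lemma}\label{lem:mart}
Let $c\in[1/2,1]$, and let $\xi$ be a random vector with the same law as $-\xi$. Let $W(p)$ and $Y(p)$ be matrices, Borel in $p\in P$, such that $g=W(p)\xi$ and $y=Y(p)\xi$ satisfy
\[
y\in L_p,\quad |y_i|\le2I(p_i)|g_i|,\quad \E g_i^4\le3,\quad \ip yg=Q_p(y),\quad \E\, Q_p(y)\ge c^2S(p).
\]
Let $m\ge2$, and let $\xi^1,\dots,\xi^m$ be independent copies of $\xi$. For each $p^0\in P$ there is a $P$-valued martingale $p^0,\dots,p^m$ in their filtration such that the vectors $g^k=W(p^{k-1})\xi^k$ satisfy
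\[
\E\ip{p^m}{g^1+\dots+g^m}\ge c\sqrt m\,S(p^0)-O(n^{3/2}\ln m).
\]
\end{lemma}
\begin{proof}
Put $\sigma_k=c\sqrt{m+1-k}$, $y^k=Y(p^{k-1})\xi^k$ and $Q_k=Q_{p^{k-1}}(y^k)$. Let $\rho_k$ be the largest $\rho\in[0,1]$ for which both points $p^{k-1}\pm\rho y^k/\sigma_k$ lie in $P$, and set
\[
p^k=p^{k-1}+\rho_ky^k/\sigma_k .
\]
Both $p^k-p^{k-1}$ and $g^k$ are odd functions of $\xi^k$, so they are martingale differences. Therefore
\begin{equation}\label{eq:cov}
\E\ip{p^m}{g^1+\dots+g^m}=\sum_k\E\ip{p^k-p^{k-1}}{g^k}=\sum_k\E[\rho_kQ_k]/\sigma_k .
\end{equation}
Apply the Taylor bound of Lemma~\ref{lem:taylor} to each fractional coordinate of $p^{k-1}$. The linear terms have mean zero. The cubic term of coordinate $i$ is at most $4|g^k_i|^3/\sigma_k^3$, and $\E|g_i^k|^3\le3$. Hence
\[
\sigma_k\E S(p^k)\ge\sigma_k\E S(p^{k-1})-\frac{\E[\rho_k^2Q_k]}{2\sigma_k}-\frac{12n}{\sigma_k^2}.
\]
We have $\rho_k-\rho_k^2/2\ge\frac12\mathbf 1[\rho_k=1]$, $\E Q_k\ge c^2\E S(p^{k-1})$ and $\sigma_k+c^2/(2\sigma_k)\ge\sigma_{k-1}$. It follows that
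\begin{equation}\label{eq:step}
\frac{\E[\rho_kQ_k]}{\sigma_k}\ge\sigma_{k-1}\E S(p^{k-1})-\sigma_k\E S(p^k)-\frac{\E\big[Q_k\mathbf 1[\rho_k<1]\big]}{2\sigma_k}-\frac{12n}{\sigma_k^2}.
\end{equation}
Sum over $k$. The first two terms on the right telescope to at least $c\sqrt mS(p^0)-n$, and the last terms add up to $O(n\ln m)$.

It remains to bound the cost of the shortened steps. The point $p^k$ lies in the smallest face containing $p^{k-1}$, so $\dim L_{p^k}$ never increases. If $\rho_k<1$, then at least one of $p^{k-1}\pm\rho_ky^k/\sigma_k$ lies on the relative boundary of that face. By symmetry of $\xi^k$, the dimension drops at step $k$ with probability at least $\frac12\Pr[\rho_k<1]$. Thus $\sum_k\Pr[\rho_k<1]\le2n$. Also $Q_k\le2\|g^k\|^2$, so $\E Q_k^2\le12n^2$. By Cauchy--Schwarz,
\[
\sum_k\frac{\E\big[Q_k\mathbf 1[\rho_k<1]\big]}{\sigma_k}\le\Big(\sum_k\frac{12n^2}{\sigma_k^2}\Big)^{1/2}(2n)^{1/2}=O\big(n^{3/2}\sqrt{\ln m}\big).
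\]
Combining this with \eqref{eq:cov} and \eqref{eq:step} proves the lemma.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:general}]
On the relative interior of each face, the closing matrices form nonempty compact sets with a closed graph. So we may choose a closing $Y(p)$ that is Borel in $p$. Let row $i$ of $W(p)$ be $Y_i(p)/I(p_i)$, or a fixed unit vector if $I(p_i)=0$. Let $\xi$ be standard normal in $\R^n$. Then each $g_i$ is standard normal and $y_i=I(p_i)g_i$, so Lemma~\ref{lem:mart} applies with $c=1$.

Split $[0,T]$ into $m$ equal intervals. Let $\xi^k$ be the increment of $B$ on the $k$th interval, multiplied by $\sqrt{m/T}$. On that interval the adversary uses the rows of $W(p^{k-1})$. Then $G(T)=x+\sqrt{T/m}\sum_kg^k$, and so
\[
\E\, h_P(G(T))\ge\E\ip{p^m}{G(T)}\ge\ip{p^0}x+\sqrt TS(p^0)-O\big(n^{3/2}\sqrt{T/m}\,\ln m\big).
\]
Let $m\to\infty$ and maximize over $p^0\in P$.
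\end{proof}

\subsection{Matroids and planar networks}

Extend $I$ to $\R$ with period one. All the closings we need come from a single closed curve, which is constructed in Appendix~\ref{app:I}.

\begin{lemma}\label{lem:curve}
There is a $1$-periodic map $\Gamma$ from $\R$ to a Hilbert space such that $\|\Gamma(\alpha)-\Gamma(\beta)\|=I(\alpha-\beta)$ for all $\alpha,\beta\in\R$.
\end{lemma}

Given a directed graph with $n$ arcs, a \emph{network polytope} is a nonempty set consisting of all $p\in[0,1]^n$ with a prescribed integer net outflow at each vertex. Its vertices are integral. Examples are the polytopes of source--sink paths in an acyclic graph and of perfect matchings in a bipartite graph.

\begin{theorem}\label{thm:classes}
The base polytope of every matroid is closable, and so is every network polytope of a planar graph. For these polytopes, the minimax continuous regret is exactly
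\[
\max_{p\in P}\big\{\ip px+\sqrt TS(p)\big\}.
\]
\end{theorem}
\begin{proof}
A base polytope is cut out by the inequalities $\sum_{i\in U}p_i\le\operatorname{rank}(U)$, with equality for $U=[n]$. At any point $p$, the span of the tight constraints is generated by a chain of tight sets \cite[Chapter~5]{LRS}. The successive differences of this chain partition $[n]$ into blocks $C$ such that
\begin{equation}\label{eq:blocks}
\sum_{i\in C}p_i\in\mathbb Z\quad\text{for each }C,\qquad L_p=\Big\{y:\sum_{i\in C}y_i=0\text{ for each }C\Big\}.
\end{equation}
For a block $C=\{i_1,\dots,i_r\}$, put $u_j=p_{i_1}+\dots+p_{i_j}$ and $Y_{i_j}=\Gamma(u_j)-\Gamma(u_{j-1})$. These vectors have the right lengths. They sum to zero because $u_r$ is an integer.

For a network polytope, $L_p$ consists of the circulations that vanish on all arcs with $p_e\in\{0,1\}$. Fix a plane drawing, and let $e^+$ and $e^-$ be the regions to the left and right of the arc $e$. The circulations of a plane graph are exactly the vectors $e\mapsto\pi(e^+)-\pi(e^-)$, where $\pi$ is a real function on the regions. Take a vertex $v$ of $P$ and write the circulation $p-v$ in this form. Set
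\[
Y_e=\Gamma(\pi(e^+))-\Gamma(\pi(e^-)).
\]
Then $\|Y_e\|=I(p_e-v_e)=I(p_e)$. Each coordinate of $(Y_e)_e$ is a circulation that vanishes where $p_e\in\{0,1\}$, so $Y$ is a closing. The formula now follows from Theorem~\ref{thm:general}.
\end{proof}

For instance, symmetry and concavity show that from $x=0$ the minimax regret is $nI(k/n)\sqrt T$ for choosing $k$ of $n$ items, and $\binom m2I(2/m)\sqrt T$ for spanning trees of the complete graph on $m$ vertices. Example~\ref{ex:expander} shows that planarity cannot be dropped.

\section{Discretization}

We now return to the game with $T$ rounds, gains in $[-1,1]^n$ and $x=0$. Let $V^{\rm disc}_P(T)$ be its minimax regret when the player chooses points of $P$. Put $\kappa(P)=\max_{p\in P}S(p)$, so that $\kappa(\Delta_n)=\kappa_n$.

\begin{theorem}\label{thm:disc}
For every $P$ and $T\ge1$, we have $V_P^{\rm disc}(T)\le\kappa(P)\sqrt{T+\ln T+2}$. For $P=\Delta_n$, this bound is guaranteed by the algorithm \eqref{eq:alg} below. If $P$ is a matroid base polytope, such as $\Delta_n$, then for $T\ge2$,
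\[
V_P^{\rm disc}(T)\ge\tfrac{2\sqrt2}{3}\,\kappa(P)\sqrt T-O(n^{3/2}\ln T).
\]
\end{theorem}

The player uses a slightly inflated clock. Set $v_0=0$, $v_1=3$, and for $k\ge1$ let
\[
v_{k+1}=\frac{v_k^2}{v_k-1}=v_k+1+\frac1{v_k-1}.
\]
Then $v_k\ge k+2$ for $k\ge1$, and hence $v_T\le T+2+\ln T$.

Consider a round that will be followed by $k$ more rounds. Let $x$ be the vector of gains so far, and put $s=\sqrt{v_k}$ and $\sigma=\sqrt{v_{k+1}}$. As in \cite{HLPR,HLP}, we replace a derivative by a central difference. For $P=\Delta_n$ the algorithm plays
\begin{equation}\label{eq:alg}
q_i=\frac{f_s(x_i-a+1)-f_s(x_i-a-1)}2,\qquad\text{with $a$ chosen so that }\sum_iq_i=1 .
\end{equation}
The $q_i$ are non-negative, and their sum falls continuously from $n$ to $0$ as $a$ increases. So each round requires solving one monotone scalar equation.

The analysis rests on comparing one discrete step with a Gaussian step.

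\begin{lemma}\label{lem:cx}
Let $s,\sigma$ be as above, and let $\xi\in\{\pm1\}$ have mean $\mu$. Then $\E f_s(z+\xi)\le f_\sigma(z+\mu)$ for all $z\in\R$.
\end{lemma}
\begin{proof}
Suppose that $k\ge1$, and let $X=\xi+sZ$ with $Z$ independent of $\xi$. The density of $X$ at $u$ is proportional to $e^{-u^2/2s^2}\E e^{u\xi/s^2}$. Every law on $\{\pm1\}$ has variance at most one, so the second derivative of the log-density is at most $-s^{-2}+s^{-4}=-\sigma^{-2}$. Thus $X$ has a log-concave density relative to the law of $\sigma Z$. Harg\'e's theorem \cite{Harge} states that any such $X$ satisfies $\E\psi(X-\E X)\le\E\psi(\sigma Z)$ for all convex $\psi$. Take $\psi(u)=[z+\mu+u]_+$.

Suppose now that $k=0$. Let $J=\mathbf 1[z+\xi>0]$ and $q=\E J$. By Lemma~\ref{lem:taylor} and \eqref{eq:f},
\[
\E[z+\xi]_+=q(z+\mu)+\E[(J-q)\xi]\le q(z+\mu)+2q(1-q)\le q(z+\mu)+\sqrt3\,I(q)\le f_{\sqrt3}(z+\mu).\qedhere
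\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\emph{Upper bound.} It suffices to find in each round a point $q\in P$ such that
\begin{equation}\label{eq:onestep}
\Phi^P_s(x+g)-\ip qg\le\Phi^P_\sigma(x)\qquad\text{for all }g\in[-1,1]^n.
\end{equation}
Indeed, summing over the rounds then bounds the regret by $\Phi^P_{\sqrt{v_T}}(0)=\kappa(P)\sqrt{v_T}$.

By convexity we need only consider $g\in\{\pm1\}^n$. By the minimax theorem, we may take $g$ to be random and let $q$ depend on its law. Let $\mu=\E g$ and $q=p_\sigma(x+\mu)$. Apply Lemma~\ref{lem:sep} at the point $x+\mu$ with increment $g-\mu$, and then apply Lemma~\ref{lem:cx} to each coordinate. This gives
\[
\E\,\Phi^P_s(x+g)\le\Phi_\sigma^P(x+\mu)\le\Phi^P_\sigma(x)+\ip q\mu ,
\]
as required.

\emph{The explicit algorithm.} We check \eqref{eq:onestep} for \eqref{eq:alg}. The function $H(b)=b+\sum_if_s(x_i-b)$ is convex, and $\sum_iq_i=1$ says that $H(a-1)=H(a+1)$. By \eqref{eq:dual} and convexity of $f_s$,
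\[
\Phi_s(x+g)\le a+\sum_if_s(x_i-a+g_i)\le\tfrac12\big(H(a-1)+H(a+1)\big)+\ip qg=H(a+1)+\ip qg .
\]
Let $b=a(\sigma,x)$, so that $\Phi_\sigma(x)=b+\sum_if_\sigma(x_i-b)$. If $|a-b|>1$, then $H(a+1)\le H(b)\le\Phi_\sigma(x)$, by convexity of $H$ and because $f_s\le f_\sigma$. Otherwise, let $\xi\in\{\pm1\}$ have mean $a-b$. Lemma~\ref{lem:cx} gives
\[
H(a+1)=\E H(a-\xi)=b+\sum_i\E f_s(x_i-a+\xi)\le\Phi_\sigma(x).
\]

\emph{Lower bound.} The discrete adversary has signs in place of unit vectors, so it can close the polygon only approximately. Fix $p\in P$ and a block $C$ from \eqref{eq:blocks}. Let $d_i=I(p_i)$ and $D_C=\sum_{i\in C}d_i$. Since a closing exists, $d_i\le D_C/2$ for all $i\in C$.

Sort the $d_i$ in decreasing order, and take the shortest prefix with sum at least $D_C/3$. Its sum is at most $2D_C/3$, because either it has at most one term or all terms are below $D_C/3$. Let $\varepsilon_i=1$ on this prefix and $\varepsilon_i=-1$ on the rest of $C$. Then $\bar\varepsilon_C=\sum_{i\in C}d_i\varepsilon_i/D_C$ lies in $[-1/3,1/3]$, where we set $\bar\varepsilon_C=0$ if $D_C=0$.

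Let $\xi$ be a uniform random sign. For $i\in C$ put $g_i=\varepsilon_i\xi$ and $y_i=d_i(\varepsilon_i-\bar\varepsilon_C)\xi$. Then $y\in L_p$, $|y_i|\le2d_i$, and
\[
\ip yg=Q_p(y)=\sum_CD_C(1-\bar\varepsilon_C^2)\ge\tfrac89S(p).
\]
Apply Lemma~\ref{lem:mart} with $c=2\sqrt2/3$, $m=T$, and $p^0$ maximizing $S$. Against the gains $g^1,\dots,g^T$ every player has expected gain zero, while the best action gains at least $\ip{p^T}{\sum_kg^k}$.
\end{proof}

\appendix

\section{Properties of the Gaussian Isoperimetric Function}\label{app:I}

\begin{lemma}\label{lem:taylor}
For $q\in[0,1]$ we have $I(q)\ge\sqrt{\pi/2}\;q(1-q)$. If $q\in(0,1)$ and both $q+u$ and $q-u$ lie in $[0,1]$, then
\[
I(q+u)\ge I(q)+uI'(q)-\frac{u^2}{2I(q)}-\frac{|u|^3}{2I(q)^3}.
\]
\end{lemma}
\begin{proof}
Since $I''=-1/I\le-\sqrt{2\pi}$, the function $I(q)-\sqrt{\pi/2}\,q(1-q)$ is concave. It vanishes at $0$ and $1$, which proves the first claim.

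For the second, let $\nu=\min\{q,1-q\}$ and $r=|u|/\nu\le1$. Concavity and non-negativity of $I$ give $I(q+\theta u)\ge(1-\theta r)I(q)$ for $\theta\in[0,1]$. By Taylor's formula,
\[
I(q)+uI'(q)-I(q+u)=u^2\int_0^1\frac{1-\theta}{I(q+\theta u)}\dd\theta\le\frac{u^2}{I(q)}\int_0^1\frac{1-\theta}{1-\theta r}\dd\theta .
\]
The last integral is convex in $r$, and equals $1/2$ at $r=0$ and $1$ at $r=1$. So it is at most $(1+r)/2$. Finally, $I(q)=\E\big[Z\,\mathbf 1[Z>N^{-1}(1-\nu)]\big]\le\sqrt\nu$ by Cauchy--Schwarz, and thus $r\le|u|/I(q)^2$.
\end{proof}

The next proof combines the screw-line construction of von Neumann and Schoenberg \cite{vNS} with P\'olya's convexity argument for the sign of Fourier coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Let $\psi(q)=N^{-1}(q)^2$, which is integrable on $(0,1)$. It is convex, because $\psi'(q)=2z/\varphi(z)$ is increasing in $z=N^{-1}(q)$. The periodic function $I^2$ is even and continuously differentiable, and $(I^2)''=2\psi-2$ on $(0,1)$. Integrating by parts twice gives, for each integer $k\ge1$,
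\[
c_k:=-2\int_0^1I(q)^2\cos(2\pi kq)\dd q=\frac1{\pi^2k^2}\int_0^1\psi(q)\cos(2\pi kq)\dd q .
\]
A period $[\alpha,\alpha+1/k]$ with $k\alpha\in\mathbb Z$ contributes to the last integral the amount
\[
\int_0^{1/(4k)}\Big(\psi(\alpha+u)-\psi(\alpha+\tfrac1{2k}-u)-\psi(\alpha+\tfrac1{2k}+u)+\psi(\alpha+\tfrac1k-u)\Big)\cos(2\pi ku)\dd u ,
\]
which is non-negative by convexity. Hence $0\le c_k=O(k^{-2})$, and the Fourier series of $I^2$ converges uniformly. Since $I(0)=0$, it reads $I(q)^2=\sum_{k\ge1}c_k(1-\cos2\pi kq)$. So we may take
\[
\Gamma(q)=\big(\sqrt{c_k/2}\,\cos2\pi kq,\ \sqrt{c_k/2}\,\sin2\pi kq\big)_{k\ge1}.\qedhere
\]
\end{proof}

\section{Missing Proofs for Section~\ref{sec:comb}}\label{app:converse}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:general}]
Suppose that $p\in P$ has no closing. We find $x$ with $V_P(1,x)<\Phi_1^P(x)$.

We first reduce to the smallest face $F$ containing $p$. Choose $b\in\R^n$ such that $\ip bv=h_P(b)$ on $F$ and $\ip bv\le h_P(b)-1$ at all other vertices of $P$. For $\lambda>0$ and $z\in\R^n$,
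\[
h_P(z+\lambda b)\le\lambda h_P(b)+h_F(z)+\big[\|z\|_1-\lambda\big]_+ .
\]
Since $G(1)$ is bounded in $L^2$ uniformly over adversaries, $V_P(1,x+\lambda b)\le\lambda h_P(b)+V_F(1,x)+o(1)$ as $\lambda\to\infty$. Also, $\Phi_1^P(x+\lambda b)\ge\lambda h_P(b)+\Phi_1^F(x)$. So a strict inequality for $F$ implies one for $P$. We may therefore assume that $F=P$ and, after deleting constant coordinates, that $p\in(0,1)^n$.

Take $x_i=N^{-1}(p_i)$. By \eqref{eq:f}, we have $\Phi_1^P(x)=\sum_if_1(x_i)=\sum_i\E[G_i(1)]_+$. Let $v$ be a best vertex at time $1$, and let $J_i=\mathbf 1[G_i(1)>0]$. Then
\[
\Phi_1^P(x)-\E\, h_P(G(1))=\sum_i\E\big[\,|G_i(1)|\cdot|v_i-J_i|\,\big].
\]
Suppose that this tends to zero along a sequence of adversaries. The law of $G_i(1)$ is fixed and has no atom at zero, so $\Pr[v\ne J]\to0$. For $\ell\in L_p^\perp$ we have $\ip\ell{v-p}=0$, and hence $\E\ip\ell{J-p}^2\to0$.

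It\^o's formula, applied to $N(G_i(t)/\sqrt{1-t})$, gives $J_i-p_i=\int_0^1D_i(t)\dd G_i(t)$ with $D_i(t)=\varphi\big(G_i(t)/\sqrt{1-t}\big)/\sqrt{1-t}$. Summing over a basis of $L_p^\perp$, we conclude that
\begin{equation}\label{eq:limit}
\E\int_0^1\sum_\ell\Big\|\sum_i\ell_iD_i(t)w^{(i)}(t)\Big\|^2\dd t\longrightarrow0 .
\end{equation}
Now $D_i(0)=I(p_i)$, and $p$ has no closing. By compactness, there are $\eta>0$ and a neighborhood of $D(0)$ on which the integrand is at least $\eta$ for all choices of unit vectors. Each $G_i$ is a Brownian motion. So there is $t_0>0$, independent of the adversary, such that $D(t)$ lies in this neighborhood with probability at least $1/2$ for each $t\le t_0$. The left side of \eqref{eq:limit} is then at least $\eta t_0/2$, a contradiction.
\end{proof}

\begin{example}\label{ex:expander}
Take an $r$-regular bipartite expander with $m$ vertices on each side, whose second largest adjacency eigenvalue is at most $r-\eta$. Here $r$ and $\eta>0$ are fixed and $m$ is large. Direct the edges from left to right. Add arcs from a source to all left vertices, and from all right vertices to a sink. Let $p$ be the uniform unit flow in the resulting path polytope.

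In a closing at $p$, the vectors $Y_e$ on the $rm$ middle arcs would have length $I(1/(rm))$ and sum to zero. Their sum at each of the $2m$ inner vertices would have length $I(1/m)$. The unsigned incidence matrix of the expander has squared norm at most $2r-\eta$ on vectors with zero sum. Therefore
\[
2m\,I(1/m)^2\le(2r-\eta)\,rm\,I\big(1/(rm)\big)^2 .
\]
This fails for large $m$, since $I(q)\sim q\sqrt{2\ln(1/q)}$ as $q\to0$. So this network polytope is not closable.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{ABG} Y.~Abbasi-Yadkori, P.~L. Bartlett and V.~Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. \emph{NeurIPS}, 2017.
\bibitem{AWY} J.~Abernethy, M.~K. Warmuth and J.~Yellin. When random play is optimal against an adversary. \emph{COLT}, 2008.
\bibitem{ABL} J.-Y. Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Math. Oper. Res.}, 2014.
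\bibitem{BEZ} E.~Bayraktar, I.~Ekren and X.~Zhang. Finite-time 4-expert prediction problem. \emph{Comm. Partial Differential Equations}, 2020.
\bibitem{CD5} J.~Calder and N.~Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.
\bibitem{CD6} J.~Calder and N.~Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.
\bibitem{CB97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire and M.~K. Warmuth. How to use expert advice. \emph{J. ACM}, 1997.
\bibitem{Cover} T.~M. Cover. Behavior of sequential predictors of binary sequences. \emph{Trans. Fourth Prague Conference on Information Theory}, 1967.
\bibitem{DK} N.~Drenska and R.~V. Kohn. Prediction with expert advice: a PDE perspective. \emph{J. Nonlinear Sci.}, 2020.
\bibitem{Freund} Y.~Freund. A method for hedging in continuous time. arXiv preprint, 2009.
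\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem{Harge} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields}, 2004.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, E.~Perkins and S.~Randhawa. Optimal anytime regret with two experts. \emph{FOCS}, 2020.
\bibitem{HLP} N.~J.~A. Harvey, C.~Liaw and V.~Sanches Portella. Continuous prediction with experts' advice. arXiv:2206.00236, 2022.
\bibitem{KKW} V.~A. Kobzar, R.~V. Kohn and Z.~Wang. New potential-based bounds for prediction with expert advice. \emph{COLT}, 2020.
\bibitem{Koolen} W.~M. Koolen. The Pareto regret frontier. \emph{NeurIPS}, 2013.
\bibitem{KWK} W.~M. Koolen, M.~K. Warmuth and J.~Kivinen. Hedging structured concepts. \emph{COLT}, 2010.
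\bibitem{LR} T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 1976.
\bibitem{LRS} L.~C. Lau, R.~Ravi and M.~Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.
\bibitem{LKT} M.~Li, D.~Kuhn and B.~Ta\c{s}kesen. Optimism in the face of ambiguity principle for multi-armed bandits. arXiv preprint, 2024.
\bibitem{MN} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.}, 1979.
\bibitem{MZ} J.-F. Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel J. Math.}, 1977.
\bibitem{NST} K.~Natarajan, M.~Song and C.-P. Teo. Persistency model and its applications in choice modeling. \emph{Management Sci.}, 2009.
\bibitem{vNS} J.~von Neumann and I.~J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 1941.
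\bibitem{WW} B.~Wang and R.~Wang. Joint mixability. \emph{Math. Oper. Res.}, 2016.
\end{thebibliography}

\end{document}
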